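# Ideal Penalties in Finite-Horizon Dynamic Programs with Borel Actions: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

We give a short proof of the ideal penalty theorem of Brown, Smith, and Sun (2010). The theorem says that, for any information relaxation of a finite-horizon stochastic dynamic program, the penalty built from the optimal value functions is dual feasible and closes the duality gap. It also says that optimal policies remain optimal in the relaxed problem and that, under perfect information, their penalized reward is almost surely constant. We obtain all of these conclusions from one telescoping identity, applied once to the relaxed filtration and once to the natural filtration. No dual recursion, separate feasibility result, or weak duality argument is needed, and the fact that Bellman's recursion yields the optimal value is proved along the way. We assume Borel action sets, jointly measurable rewards, and integrability of rewards and value functions along policies; the probability space and the relaxation are arbitrary. An example shows that neither measurability assumption can simply be dropped.

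*Subject classifications:* dynamic programming; duality; information relaxations.

## 1. Introduction

When a stochastic dynamic program (DP) is too large to solve, we settle for a heuristic policy and would like to know how much it gives up. Brown, Smith, and Sun (2010), hereafter BSS, bound this loss by letting the decision maker (DM) see some information early and charging her a penalty for using it. Their central result, the ideal penalty theorem (their Theorem 2.3), identifies a period-by-period penalty that makes the bound exact for any relaxation. It implies strong duality, and it tells us what practical penalties should approximate.

In this paper, we prove that theorem by tracking the *regret* of an action sequence: the total amount by which its actions fall short of the suprema in Bellman's recursion. Under the ideal penalty, a policy's expected penalized reward is a constant minus its expected regret. Neither the constant nor the regret function depends on the relaxation. Moreover, the original DP is itself a relaxation, one that reveals nothing early and has ideal penalty zero. The original and relaxed problems therefore minimize the same nonnegative quantity, and a DM with no advance information can already make it arbitrarily small.

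The telescoping calculation has a long history. Pathwise duality for optimal stopping appears in Davis and Karatzas (1994), Rogers (2002), and Haugh and Kogan (2004), and Rogers (2007) extended it to controlled Markov processes; Brown and Smith (2022) survey the field. The shortest proofs we know treat perfect information. For example, the concise proof in Belomestny and Schoenmakers (2022, §3) starts from Bellman's principle, establishes weak duality, and then squeezes a telescoping pathwise bound against it. Catalán and Canut-de-Bon (2026) and Bayer et al. (2026) prove related zero-gap results for other information structures. For general relaxations, BSS prove feasibility separately, set up a second Bellman recursion for the relaxed problem, and match it to the first by induction.

The two extreme cases of our identity are also known. With no relaxation, it is a form of the performance difference lemma (Kakade and Langford 2002), and the accompanying zero-regret test for optimality goes back at least to Dubins and Savage (1965). With perfect information, it is the calculation behind the pathwise proofs above; Pan and Schölkopf (2024) describe such a decomposition as separating skill from luck.

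Our contribution is to state the identity for an arbitrary filtration and let it carry the whole proof. This saves work in three places. First, imperfect information costs nothing extra, so the second recursion and the induction disappear. Second, Bellman's principle and dual feasibility, which are separate inputs to the proofs just described, follow from the same identity. Finally, the almost-sure statement is a special case of the identity and needs no squeezing argument.

We set up the model and prove the theorem in §2. The example in §3 explains the measurability assumptions, and §4 concludes. For countable action sets, §2 is complete on its own; the appendix supplies the measure theory for uncountable ones.

## 2. The Framework and Main Result

We describe the primal DP in §2.1 and its dual in §2.2. The proof is in §2.3, and §2.4 compares it with earlier arguments.

### 2.1. The Primal Problem

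Fix a probability space $(\Omega,\mathcal F,\mathbb P)$, which we may take to be complete, and a *natural filtration* $\mathbb F=(\mathcal F_0,\dots,\mathcal F_T)$ with $\mathcal F_0=\{\emptyset,\Omega\}$. The feasible action sequences $a=(a_0,\dots,a_T)$ form a nonempty set $A\subseteq A_0\times\dots\times A_T$. We write $a^t=(a_0,\dots,a_t)$ and let $A_t(a^{t-1})$ be the set of actions that follow $a^{t-1}$ in some feasible sequence.

A *policy* is a map $\alpha:\Omega\to A$. For a filtration $\mathbb G=(\mathcal G_0,\dots,\mathcal G_T)$, let $\mathcal A_{\mathbb G}$ be the set of policies for which each $\alpha^t$ is $\mathcal G_t$-measurable. As usual, we identify maps that agree almost surely (a.s.). The policies in $\mathcal A_{\mathbb F}$ are *nonanticipative*. Given a function $f(a,\omega)$, we write $f(\alpha)$ for the random variable $f(\alpha(\omega),\omega)$. If $f$ depends only on $a^t$, we write $f(a)$ and $f(a^t)$ interchangeably.

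The period-$t$ reward $r_t(a^t)$ is real valued and $\mathcal F_t$-measurable, and $r=\sum_{t=0}^T r_t$. The primal problem is

$$v^*=\sup_{\alpha\in\mathcal A_{\mathbb F}}\mathbb E[r(\alpha)].\tag{1}$$

Bellman's recursion starts from $V_{T+1}=0$ and sets

$$Q_t(a^t)=r_t(a^t)+\mathbb E[V_{t+1}(a^t)\mid\mathcal F_t],\qquad V_t(a^{t-1})=\sup_{a_t\in A_t(a^{t-1})}Q_t(a^{t-1},a_t).\tag{2}$$

Because $\mathcal F_0$ is trivial, $V_0$ is a constant. We treat (2) purely as a definition and do not assume that $V_0=v^*$.

### 2.2. The Dual Problem

A filtration $\mathbb G$ is a *relaxation* of $\mathbb F$ if $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F$ for every $t$, so that $\mathcal A_{\mathbb F}\subseteq\mathcal A_{\mathbb G}$. The *perfect information* relaxation has $\mathcal G_t=\mathcal F$ throughout. A penalty $z(a,\omega)$ is *dual feasible* if $\mathbb E[z(\alpha)]\le0$ for all $\alpha\in\mathcal A_{\mathbb F}$. These definitions immediately give weak duality: for dual feasible $z$,

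$$v^*\le\sup_{\alpha\in\mathcal A_{\mathbb G}}\mathbb E[r(\alpha)-z(\alpha)].\tag{3}$$

BSS observe that $z=r-v^*$ gives equality when $v^*$ is finite. That one line proves their abstract strong duality statement (their Theorem 2.1), and we do not claim to shorten it. The substantive result is that equality also holds for the *ideal penalty*,<sup>1</sup>

$$z^{\mathbb G}=\sum_{t=0}^T\big(C_t^{\mathbb G}-C_t^{\mathbb F}\big),\qquad\text{where}\quad C_t^{\mathbb G}(a)=\mathbb E[V_{t+1}(a)\mid\mathcal G_t].\tag{4}$$

Note that $Q_t=r_t+C_t^{\mathbb F}$ and $z^{\mathbb F}=0$.

BSS leave implicit the regularity needed to take suprema in (2) and to evaluate (4) along a policy. We make it explicit.

**(A1) Measurability.** Each $A_t$ is a Borel space (a Borel subset of a Polish space), and $A$ is a Borel set. Each $r_t$ is jointly measurable with respect to $\mathcal B(A_0\times\dots\times A_t)\otimes\mathcal F_t$.

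**(A2) Integrability.** The random variables $r_t(\alpha)$ and $V_t(\alpha)$ are integrable for all $t$ and all $\alpha\in\mathcal A_{\mathbb G}$.

Assumption (A1) is automatic for countable action sets, such as those in both applications in BSS. For uncountable action sets, the conditional expectations in (2) and (4) are computed by integrating against conditional distributions, as detailed in the appendix. Assumption (A2) holds, for example, if rewards are bounded, or if $A$ is finite and rewards are integrable. If it holds for $\mathbb G$, it holds for $\mathbb F$. We do not assume convexity, compactness, a Markov structure, or attainment of any supremum.

### 2.3. Ideal Penalties

Define the *regret* of an action sequence by

$$D=\sum_{t=0}^T(V_t-Q_t).\tag{5}$$

By (2), $D\ge0$, and $D$ makes no reference to $\mathbb G$. We need two routine facts: known actions can be substituted into a conditional expectation, and a supremum can be nearly attained.

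**LEMMA 2.1 (SUBSTITUTION AND SELECTION).** *Let $\mathbb G$ be a relaxation of $\mathbb F$, and assume* (A1) *and* (A2).

(i) *If $\alpha\in\mathcal A_{\mathbb G}$, then $C_t^{\mathbb G}(\alpha)=\mathbb E[V_{t+1}(\alpha)\mid\mathcal G_t]$ a.s.*

(ii) *For each $\varepsilon>0$, some $\alpha\in\mathcal A_{\mathbb F}$ has $D(\alpha)\le\varepsilon$ a.s.*

PROOF. Suppose the action sets are countable; the appendix treats the general case. For (i), the events $\{\alpha^t=a^t\}$ form a countable partition in $\mathcal G_t$. On each of them $V_{t+1}(\alpha)=V_{t+1}(a^t)$, so the conditional expectations of these two variables agree there as well. For (ii), list the actions in a fixed order, and in each period take the first feasible one with $V_t-Q_t\le\varepsilon/(T+1)$. One exists a.s. because $V_t$ is finite a.s., and the choice is $\mathcal F_t$-measurable. $\square$

The following statement contains every conclusion of Theorem 2.3 of BSS.

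**THEOREM 2.1 (THE IDEAL PENALTY).** *Let $\mathbb G$ be any relaxation of $\mathbb F$, and assume* (A1) *and* (A2). *Then:*

(i) *$\mathbb E[z^{\mathbb G}(\alpha)]=0$ for all $\alpha\in\mathcal A_{\mathbb F}$, so $z^{\mathbb G}$ is dual feasible.*

(ii) *There is no duality gap:*

$$\sup_{\alpha\in\mathcal A_{\mathbb F}}\mathbb E[r(\alpha)]=V_0=\sup_{\alpha\in\mathcal A_{\mathbb G}}\mathbb E[r(\alpha)-z^{\mathbb G}(\alpha)].$$

(iii) *In either problem, a feasible policy is optimal if and only if $D(\alpha)=0$ a.s. In particular, every primal optimal policy is optimal in the relaxed problem.*

(iv) *If $\alpha$ is optimal in either problem, then $\mathbb E[r(\alpha)-z^{\mathbb G}(\alpha)\mid\mathcal G_0]=v^*$ a.s. Under perfect information, this says that $r(\alpha)-z^{\mathbb G}(\alpha)=v^*$ a.s.*

PROOF. Because $Q_t=r_t+C_t^{\mathbb F}$, definitions (4) and (5) give

$$r-z^{\mathbb G}=\sum_{t=0}^T\big(V_t-C_t^{\mathbb G}\big)-D.$$

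Evaluate this at $\alpha\in\mathcal A_{\mathbb G}$ and condition on $\mathcal G_0$. By Lemma 2.1(i) and the tower property, we may replace $C_t^{\mathbb G}(\alpha)$ by $V_{t+1}(\alpha)$. The sum then telescopes, leaving<sup>2</sup>

$$\mathbb E[r(\alpha)-z^{\mathbb G}(\alpha)\mid\mathcal G_0]=V_0-\mathbb E[D(\alpha)\mid\mathcal G_0].\tag{6}$$

Take expectations in (6), once for $\mathbb G$ and once for $\mathbb F$, which is a relaxation of itself with $z^{\mathbb F}=0$:

$$\mathbb E[r(\alpha)-z^{\mathbb G}(\alpha)]=V_0-\mathbb E[D(\alpha)]\qquad\text{for }\alpha\in\mathcal A_{\mathbb G},\tag{7}$$

$$\mathbb E[r(\alpha)]=V_0-\mathbb E[D(\alpha)]\qquad\text{for }\alpha\in\mathcal A_{\mathbb F}.\tag{8}$$

For $\alpha\in\mathcal A_{\mathbb F}$, subtracting (7) from (8) gives (i). The regret is nonnegative, and Lemma 2.1(ii) makes it arbitrarily small within $\mathcal A_{\mathbb F}\subseteq\mathcal A_{\mathbb G}$. Hence (7) and (8) both have supremum $V_0$, attained exactly when $D(\alpha)=0$ a.s. This gives (ii) and (iii). Setting $D(\alpha)=0$ in (6) gives (iv). $\square$

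Equation (7) explains why the DM gains nothing from advance information. Once the ideal penalty is charged, her only task is to keep $V_t-Q_t$ small in each period, and she can already observe $V_t-Q_t$ under the natural filtration. Together with (3), the theorem shows that $z^{\mathbb G}$ minimizes the bound over all dual feasible penalties.

### 2.4. Summary of the Argument

Table 1 shows which steps of the earlier proofs are replaced by (6).

**Table 1.** Sources of the conclusions in three proofs.

| | BSS | Pathwise proofs | This paper |
|---|---|---|---|
| Relaxations covered | All | Perfect information | All |
| $V_0=v^*$ | Separate DP argument | Separate DP argument | (6) for $\mathbb F$ |
| Dual feasibility | Separate proposition | Separate martingale argument | (6) for $\mathbb F$ minus (6) for $\mathbb G$ |
| Value of the bound | Dual recursion and induction | Telescoping and weak duality | (6) for $\mathbb G$ |
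| Almost-sure equality | Further argument | Squeezing argument | (6) with $\mathcal G_0=\mathcal F$ |

Lemma 2.1 is not an added cost of our approach. The other proofs also substitute policies into conditional expectations, and they also need nearly maximizing actions to know that $V_0=v^*$. Indeed, by (8), the equality $V_0=v^*$ is equivalent to $\inf_{\alpha\in\mathcal A_{\mathbb F}}\mathbb E[D(\alpha)]=0$, which is all we use from Lemma 2.1(ii).

Thus (A1) serves only to secure what BSS take for granted. Suppose we grant that the quantities involved are measurable and integrable, that substitution is valid, and that $V_0=v^*$. The proof then applies to arbitrary action sets, and also to restricted classes of policies, such as square-integrable ones.

## 3. Example: Guessing a Uniform Random Number

Some assumption like (A1) is needed, even with bounded rewards. The two constructions below are measure-theoretic pathologies of a familiar kind.

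Let $T=1$ and $\Omega=A_1=[0,1]$. In period 0 there is one action and no reward. In period 1 the DM guesses the outcome and earns $r_1(a,\omega)=\mathbf 1\{a_1=\omega\}$. Then $V_2\equiv0$ and $V_1\equiv1$, so the ideal penalty is zero. With perfect information, the DM guesses $\alpha_1(\omega)=\omega$, and the bound is 1. In each of the following cases, however, $v^*=0$.

*Rewards that are not jointly measurable.* Let $\mathbb P$ be Lebesgue measure, and let $\mathcal F_1$ consist of the sets of measure 0 or 1. The reward is $\mathcal F_1$-measurable for each fixed action. Every nonanticipative guess is a.s. constant and therefore earns 0.

*An action set that is not a Borel space.* Let $\lambda$ be Lebesgue measure, and let $N\subseteq[0,1]$ have inner measure 0 and outer measure 1. Equip both $\Omega$ and $A_1$ with the $\sigma$-algebra generated by $N$ and the Borel sets. For Borel $B$ and $B'$, put

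$$\mathbb P\big((B\cap N)\cup(B'\setminus N)\big)=\tfrac12\big(\lambda(B)+\lambda(B')\big),$$

and complete the probability space. Let $\mathcal F_1$ be the Borel sets, so that $r_1$ is jointly measurable. If $\alpha_1$ is $\mathcal F_1$-measurable, then $E=\{\omega:\alpha_1(\omega)=\omega\}$ is Borel. So are $E\cap N=E\cap\alpha_1^{-1}(N)$ and $E\setminus N$. Both are null, because $N$ and its complement have inner measure 0. The guess again earns 0.

In both cases $V_0=1\ne v^*$. What fails is Bellman's principle itself, so these models lie outside the intended scope of BSS.

## 4. Conclusions

Under the measurability and integrability assumptions (A1) and (A2), the ideal penalty theorem reduces to one observation: the primal problem and its ideally penalized relaxation share the objective $V_0-\mathbb E[D(\alpha)]$. Feasibility, exactness, the description of optimal policies, and the almost-sure property all follow from the identity (6) that expresses this. We have considered only finite horizons. Over an infinite horizon the telescoping sum leaves a boundary term, and it would be useful to know when that term vanishes for policies with advance information.

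## Appendix. Uncountable Action Sets

Here we construct the functions in (2) and (4) under (A1) and prove Lemma 2.1 in general. The method is the standard one of Bertsekas and Shreve (1978). The results we cite concern measurability only and say nothing about DPs or duality.

### A.1. Facts Used

An extended-real function $\varphi$ on an analytic subset of a Borel space is *upper semianalytic* (u.s.a.) if $\{\varphi>c\}$ is analytic for every real $c$. Extending $\varphi$ by $-\infty$ to the whole space preserves this property. Borel functions are u.s.a., and u.s.a. functions are universally measurable. With the convention $\infty-\infty=-\infty$, the following hold for Borel spaces $S$ and $S'$. The numbers refer to Bertsekas and Shreve (1978), with signs reversed.

**(F1)** Sums of u.s.a. functions are u.s.a., and so is $\varphi\circ g$ for $\varphi$ u.s.a. and $g$ Borel (Lemma 7.30).

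**(F2)** If $\varphi$ is u.s.a. on $S\times S'$ and $q$ is a Borel stochastic kernel from $S$ to $S'$, then $s\mapsto\int\varphi(s,x)\,q(dx\mid s)$ is u.s.a. (Proposition 7.48).

**(F3)** If $\varphi$ is u.s.a. on an analytic set $E\subseteq S\times S'$, then $\varphi^*(s)=\sup\{\varphi(s,b):(s,b)\in E\}$ is u.s.a. on the projection of $E$. For each $\delta>0$, there is a universally measurable map $u$ on this projection, with graph in $E$, such that $\varphi(s,u(s))\ge\varphi^*(s)-\delta$ whenever $\varphi^*(s)<\infty$ (Propositions 7.47 and 7.50).

### A.2. The Value Functions

For a $\sigma$-algebra $\mathcal H$, call $f(a^t,\omega)$ *$\mathcal H$-regular* if it equals $\varphi(a^t,X(\omega))$, where $\varphi$ is u.s.a. and $X$ is an $\mathcal H$-measurable map into a Borel space. Because $\varphi$ is universally measurable, $f(\alpha)$ is then a random variable for every measurable policy $\alpha$.

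Each $r_t$ is $\mathcal F_t$-regular. Indeed, a jointly measurable real function involves only countably many events of $\mathcal F_t$. If $X\in\{0,1\}^{\mathbb N}$ lists their indicators, then $r_t$ is a Borel function of $(a^t,X)$.

Suppose $V_{t+1}=\varphi(a^t,X)$ is $\mathcal F$-regular, as $V_{T+1}=0$ is. For $\mathcal H=\mathcal F_t$ or $\mathcal G_t$, let $K$ be a regular conditional distribution of $X$ given $\mathcal H$; one exists because $X$ takes values in a Borel space. We set

$$\mathbb E[V_{t+1}(a^t)\mid\mathcal H]=\int\varphi(a^t,x)\,K(dx).\tag{9}$$

Here $K$ is an $\mathcal H$-measurable map into a Borel space of probability measures, and $(a^t,\mu)\mapsto\int\varphi(a^t,x)\,\mu(dx)$ is u.s.a. by (F1) and (F2). Thus (9) is $\mathcal H$-regular. By (F1), $Q_t$ is then $\mathcal F_t$-regular, say $Q_t=\psi_t(a^t,Y_t)$.

The feasible histories $a^t$ form an analytic set, being a projection of $A$. Applying (F3) to $\psi_t$ restricted to these histories, with $s=(a^{t-1},y)$ and $b=a_t$, shows that $V_t$ is $\mathcal F_t$-regular. This defines all the functions in (2) and (4). If rewards are bounded, we choose bounded representations of them, and all these functions are then bounded on $A\times\Omega$.

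### A.3. Proof of Lemma 2.1

(i) Take $\mathcal H=\mathcal G_t$ in (9), and let $\eta$ be a $\mathcal G_t$-measurable version of $\alpha^t$. The equality

$$\mathbb E[g(\eta,X)\mid\mathcal G_t]=\int g(\eta,x)\,K(dx)\quad\text{a.s.}$$

holds for indicators $g$ of Borel rectangles by the definition of $K$. The monotone class theorem extends it to all Borel $g\ge0$. A universally measurable $g\ge0$ lies between two $[0,\infty]$-valued Borel functions that agree almost everywhere under the law of $(\eta,X)$, so the equality holds for such $g$ too.

Apply it to the positive and negative parts of $\varphi$ and subtract, as (A2) permits. This proves (i). For constant policies, it also confirms that (9) is a version of the conditional expectation.

(ii) Let $u_t$ be the map that (F3) provides for the restricted $\psi_t$, with $\delta=\varepsilon/(T+1)$. Define $\alpha_t=u_t(\alpha^{t-1},Y_t)$ for $t=0,\dots,T$ in turn. Then $\alpha$ takes values in $A$. At each step, $u_t$ agrees with a Borel map almost everywhere under the law of $(\alpha^{t-1},Y_t)$, so $\alpha^t$ agrees a.s. with an $\mathcal F_t$-measurable map. Hence $\alpha\in\mathcal A_{\mathbb F}$.

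By (A2), $V_t(\alpha)$ is finite a.s., and so $V_t(\alpha)-Q_t(\alpha)\le\delta$ a.s. Summing over $t$ proves (ii). $\square$

## Endnotes

1. The ideal penalty can also be described using the dual value functions $V_{t+1}^{\mathbb G}$ of BSS as generating functions. With that choice, the two $\mathcal G_t$-conditional expectations in their recursion (10) cancel, leaving our (2). The two descriptions therefore give the same penalty.

2. The terms $V_t(\alpha)$ and $C_t^{\mathbb G}(\alpha)$ are integrable by (A2) and Lemma 2.1(i), and $D(\alpha)$ takes values in $[0,\infty]$. Both sides of (6) and (7) are therefore well defined in $[-\infty,\infty)$. For $\alpha\in\mathcal A_{\mathbb F}$, equation (8) and (A2) show that $\mathbb E[D(\alpha)]$ is finite, which justifies the subtraction in the proof.

## References

Bayer, C., S. Ben Naamia, E. von Schwerin, R. Tempone. 2026. Hamiltonian potential optimization for partially observed stochastic optimal control. arXiv:2611.26295.

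Belomestny, D., J. Schoenmakers. 2022. Primal-dual regression approach for Markov decision processes with general state and action space. arXiv:2210.00258.

Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

Brown, D. B., J. E. Smith. 2022. Information relaxations and duality in stochastic dynamic programs: A review and tutorial. *Foundations and Trends in Optimization* **5**(3) 246–339.

Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* **58**(4) 785–801.

Catalán, A. H., D. A. Canut-de-Bon. 2026. Scheduling with start-triggered revelation: Dual bounds, probing policies, and an application to open-pit mining. arXiv:2612.18433.

Davis, M. H. A., I. Karatzas. 1994. A deterministic approach to optimal stopping. F. P. Kelly, ed. *Probability, Statistics and Optimisation*. Wiley, Chichester, UK, 455–466.

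Dubins, L. E., L. J. Savage. 1965. *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill, New York.

Haugh, M. B., L. Kogan. 2004. Pricing American options: A duality approach. *Oper. Res.* **52**(2) 258–270.

Kakade, S., J. Langford. 2002. Approximately optimal approximate reinforcement learning. *Proc. 19th Internat. Conf. Machine Learning*, 267–274.

Pan, H.-R., B. Schölkopf. 2024. Skill or luck? Return decomposition via advantage functions. arXiv:2402.12874.

Rogers, L. C. G. 2002. Monte Carlo valuation of American options. *Math. Finance* **12**(3) 271–286.

Rogers, L. C. G. 2007. Pathwise stochastic optimal control. *SIAM J. Control Optim.* **46**(3) 1116–1132.
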